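\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lop}{\mathcal{L}}

\title{Sharp settling-time bounds for finite-time input-to-state stability of the 1-D heat equation with thin mobile dampers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heat equation on $(0,1)$ with Dirichlet--Neumann boundary conditions and the sublinear damping $k|w|^{r-1}w$, $0<r<1$, is known to be finite-time input-to-state stable (FTISS) when $k$ is a positive constant. In this paper, we determine how far the damping can be concentrated and how much time the concentration costs. We admit every coefficient $k(y,t)\geq0$ of total mass at most $\kappa$ that is supported within distance $\varepsilon$ of $N$ moving points whose speeds add up to at most $v$. We first prove a lower bound on the settling time for all such coefficients, and then construct a periodic coefficient that attains it up to an additive constant. For fixed $r,\kappa,N,v$ and initial data in the unit ball of $L^2(0,1)$, the best worst-case settling time is
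\[
\frac{\ln\ln(e/\varepsilon)}{v\ln(1/r)}+O(1),\qquad 0<\varepsilon\leq1 .
\]
FTISS, in the sense that does not require the settling time to vanish with the initial datum, can be achieved for every $\varepsilon>0$. It is impossible for $\varepsilon=0$, where the best decay is doubly exponential. Moreover, no FTISS Lyapunov functional exists when $2N\varepsilon<1$.
\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), which goes back to Sontag \cite{Sontag}, bounds the state of a system by a transient due to the initial datum plus a gain due to the inputs; see \cite{MP} for the infinite-dimensional theory. Finite-time input-to-state stability (FTISS) asks in addition that the transient be exactly zero after a finite settling time. It was developed for ordinary differential equations in \cite{Hong,Lopez}.

Sun, Zheng, and Zhu \cite{SZZ} carried this notion over to infinite-dimensional systems. They showed that an FTISS Lyapunov functional (FTISS-LF) yields FTISS, and applied this result to
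\[
w_t=w_{yy}-k|w|^{r-1}w+f,\qquad w(0,t)=w_y(1,t)=0,
\]
where $r\in(0,1)$ and $k$ is a positive constant. Their argument rests on an interpolation inequality that needs the damping on the whole interval. Viewed as a feedback, the damping term thus requires an actuator at every point. We ask how much of this actuation can be removed, and how the settling time responds.

Extinction in finite time under sublinear absorption is classical \cite{Kalashnikov,EK}. It persists for certain time-independent coefficients that vanish at a point \cite{BS,IL}, but the maximum principle rules it out if the coefficient vanishes on a fixed interval. The recent monotone-operator approach of \cite{LRC} gives fixed-time convergence of the actuated part of the state. A fixed localized actuator does stabilize the heat equation in finite time under suitable time-varying feedback laws \cite{CN,Xiang}, but these laws are nonlocal and are not dampings.

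Moving actuators have been used for controllability \cite{Khapalov} and for exponential stabilization \cite{AKR}. The closest earlier work known to us is the ``rolling carpet'' strategy of Almeida, L\'eculier, and Vauchelet \cite{ALV}. There, a linear killing term on a moving interval eradicates a bistable population as $t\to+\infty$, provided that the interval is longer than a critical length. The idea of sweeping the domain with an absorbing zone is therefore not ours. Our subject is the least time in which a sublinear absorbing zone of a given width can bring the state to zero. To our knowledge, this time has not been determined.

The answer is suggested by a heuristic balance. A thin damper absorbs a heat flux of order $M$ when the state on the damper is of order $M^{1/r}$. One sweep should therefore multiply $\ln(1/M)$ by $1/r$, and exact zeros should appear only when $M$ has dropped to a power of the width. The main difficulty is to prove that nothing better is possible. Several dampers may collide, oscillate, travel in clusters, and change their profiles, and the lower bound has to cover all of these behaviors.

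The aim of this work is to prove matching bounds. We consider all coefficients $k\geq0$ of mass at most $\kappa$ that are supported within distance $\varepsilon$ of $N$ points with total speed at most $v$. For $s>0$ and $\varepsilon\in(0,1]$, let
\begin{equation}\label{Theta}
\Theta(s,\varepsilon):=\frac{4}{\pi^2}\ln^+s+\frac{1}{v\ln(1/r)}\ln^+\frac{\ln(e/\varepsilon)}{1+\ln^+(1/s)} .
\end{equation}
With a constant $C$ that depends only on $r,\kappa,N,v$, the contributions are:
\begin{enumerate}[(i)]
\item proving that one explicit initial datum of $L^2$-norm $s$ has settling time at least $\Theta(s,\varepsilon)-C$ for every such coefficient, and that point dampers ($\varepsilon=0$) never give FTISS (Theorem~\ref{lower});
\item constructing, for every $\varepsilon\in(0,1]$, a periodic coefficient that gives FTISS in the sense of \cite{SZZ}, with a linear gain and with settling time at most $\Theta(s,\varepsilon)+C$ for all data of norm at most $s$ (Theorem~\ref{upper});
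\item showing that, if $2N\varepsilon<1$, the worst-case settling time stays away from zero for small data, the gain is at least linear, and no FTISS-LF exists (Proposition~\ref{noLF}).
\end{enumerate}
The strength, the shape, and the number of the dampers thus affect the optimal time only through a bounded term. For $\varepsilon=0$, the two theorems identify the optimal decay on the unit ball as $\exp(-r^{-vt+O(1)})$.

Section~\ref{sec2} describes the system and establishes its well-posedness and a comparison principle. Section~\ref{sec3} contains the lower bound. Section~\ref{sec4} gives the matching construction and the obstruction to the Lyapunov method, and Section~\ref{sec5} concludes.

\paragraph*{Notation}
We write $x_+:=\max\{x,0\}$, $\ln^+x:=(\ln x)_+$, $g(x):=|x|^{r-1}x$, and $w[t]:=w(\cdot,t)$. The Dirac mass at $z$ is $\delta_z$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $\R_{\geq0}$ that vanish at $0$, and $\mathcal K_\infty$ of its unbounded members.

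Let $X:=L^2(0,1)$, with norm $\|\cdot\|$, and $H:=\{\psi\in H^1(0,1)\mid\psi(0)=0\}$. The norm of $L^\infty(0,1)$ is $\|\cdot\|_\infty$. The space $U_c$ of bounded continuous maps $\R_{\geq0}\to X$ carries the supremum norm.

The heat semigroup with the above boundary conditions is $S(t)$. Its generator has the eigenvalues $-\omega_m^2$ and the orthonormal eigenfunctions $\varphi_m(y):=\sqrt2\sin(\omega_my)$, where $\omega_m:=(m+\frac12)\pi$, $m\geq0$. We put $\lambda:=\omega_0^2=\pi^2/4$ and note that $\varphi_0(y)\geq y$ on $[0,1]$.

The numbers $r\in(0,1)$ and $\kappa,v>0$ and the integer $N\geq1$ are fixed. The positive constants $C,C_0,C_1$ depend on these four parameters only, and $C$ may change from line to line.

\section{A parabolic PDE with thin mobile dampers}\label{sec2}

\subsection{Admissible coefficients and the notion of FTISS}

For $w_0\in X$ and $f\in U_c$, consider
\begin{subequations}\label{sys}
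\begin{align}
w_t&=w_{yy}-k\,g(w)+f,\qquad (y,t)\in(0,1)\times\R_{>0},\\
w(0,t)&=0,\qquad w_y(1,t)=0,\qquad t\in\R_{>0},\label{bc}\\
w[0]&=w_0 .
\end{align}
\end{subequations}
To include point dampers, we allow $k[t]$ to be a measure.

\begin{definition}\label{class}
For $\varepsilon\in[0,1]$, the class $\D_\varepsilon$ consists of the families $k=(k[t])_{t\geq0}$ of nonnegative Borel measures on $[0,1]$ with the following properties:
\begin{enumerate}[(i)]
\item $t\mapsto k[t](J)$ is measurable for every Borel set $J$, and $k[t]([0,1])\leq\kappa$ for all $t$;
\item there are Lipschitz paths $\xi_1,\dots,\xi_N:\R_{\geq0}\to[0,1]$ such that
\[
\sum_{i=1}^N|\dot\xi_i(t)|\leq v\ \text{ for a.e. }t,\qquad
\operatorname{supp}k[t]\subset\bigcup_{i=1}^N[\xi_i(t)-\varepsilon,\xi_i(t)+\varepsilon]\ \text{ for all }t.
\]
\end{enumerate}
\end{definition}

Sorting the coordinates of a vector is nonexpansive in the $\ell^1$-norm. Hence we may and do assume that
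\[
\xi_0:=0\leq\xi_1(t)\leq\dots\leq\xi_N(t)\leq1=:\xi_{N+1}.
\]
For $0\leq j\leq N$, we call $(\xi_j(t),\xi_{j+1}(t))$ the $j$-th \emph{cell} and denote its length by $\ell_j(t)$.

We use the definition of FTISS in \cite[Definitions~3 and~4]{SZZ}.

\begin{definition}\label{FTISS}
A continuous function $\beta:\R_{\geq0}^2\to\R_{\geq0}$ belongs to $\mathcal{GKL}$ if $\beta(\cdot,0)\in\mathcal K$, each $\beta(s,\cdot)$ decreases to zero, and $\beta(s,t)=0$ for $t\geq T(s)$ with some continuous $T\geq0$. System~\eqref{sys} is FTISS if, for some $\beta\in\mathcal{GKL}$ and $\gamma\in\mathcal K$, all solutions satisfy
\[
\|w[t]\|\leq\beta(\|w_0\|,t)+\gamma(\|f\|_{U_c}),\qquad t\geq0 .
\]
\end{definition}

This definition does not require $T(0)=0$. The \emph{settling time} $T_k(w_0)\in[0,+\infty]$ is the first time at which the solution with $f=0$ is the zero element of $X$.

\subsection{Well-posedness analysis}

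Let $\mathcal W(t_1,t_2):=L^2(t_1,t_2;H)\cap H^1(t_1,t_2;H')$, which embeds in $C([t_1,t_2];X)$. Since $H\subset C[0,1]$, we can define $\mathcal A(t):H\to H'$ by
\[
\langle\mathcal A(t)u,\psi\rangle:=\int_0^1u_y\psi_y\dd y+\int_{[0,1]}g(u)\psi\dd k[t].
\]
A solution of \eqref{sys} is a function that lies in $\mathcal W(0,T)$ for all $T$ and satisfies $\dot w+\mathcal A(t)w=f$ and $w[0]=w_0$. For bounded $k$, it is a mild solution as considered in \cite{SZZ}.

\begin{proposition}
For every $k\in\D_\varepsilon$, $w_0\in X$, and $f\in U_c$, system~\eqref{sys} has a unique solution.
\end{proposition}

\begin{proof}
The operators $\mathcal A(t)$ are continuous, monotone, and weakly measurable in $t$. They satisfy $\langle\mathcal A(t)u,u\rangle\geq\|u_y\|^2$ and $\|\mathcal A(t)u\|_{H'}\leq C(1+\|u_y\|)$. Under these hypotheses, the theorem on monotone evolution equations \cite[Theorem~30.A]{Zeidler} gives exactly one solution in $\mathcal W(0,T)$ for each initial datum in $X$ and each source in $L^2(0,T;H')$.
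\end{proof}

In the linear case, the solution of $\zeta_t-\zeta_{yy}=F$ with \eqref{bc} and $\zeta[0]=0$ is
\begin{equation}\label{fourier}
\zeta[t]=\sum_{m\geq0}\varphi_m\int_0^te^{-\omega_m^2(t-t')}\langle F[t'],\varphi_m\rangle\dd t'.
\end{equation}
We also need the standard comparison principle on moving intervals. Write $\Lop u:=u_t-u_{yy}+k\,g(u)$.

\begin{lemma}\label{comp}
Let $y_-\leq y_+$ be Lipschitz maps from $[t_1,t_2]$ to $[0,1]$, and let
\[
Q:=\{(y,t)\mid y_-(t)<y<y_+(t),\ t_1<t<t_2\}.
\]
Let each of $u_1,u_2$ be the sum of an element of $\mathcal W(t_1,t_2)$ and a Lipschitz function of $(y,t)$. Assume that $\Lop u_1\leq\Lop u_2$ in $Q$ in the sense of distributions, and that $u_1\leq u_2$ a.e. on the bottom and on the two sides of $Q$. Then, for every $t\in[t_1,t_2]$, we have $u_1[t]\leq u_2[t]$ a.e. on $(y_-(t),y_+(t))$.

If $y_+\equiv1$, the condition on the side $y=1$ can be dropped, provided that the weak form of the inequality also holds for test functions that do not vanish there.
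\end{lemma}

\begin{proof}
Let $z:=u_1-u_2$. Put $d:=\min\{y-y_-,\,y_+-y\}$ in the first case and $d:=y-y_-$ in the second. Test the inequality with $z_+\chi_n$, where $\chi_n:=\min\{1,(nd-1)_+\}$. Since $g$ is increasing, we obtain
\[
\int_0^1(z_+^2\chi_n)(y,t)\dd y\leq cn\iint_{Q_n}\bigl(z_+|z_y|+z_+^2\bigr),\qquad Q_n:=Q\cap\{d<2/n\},
\]
with $c$ independent of $n$. The function $z_+$ vanishes where $d=0$, so $\|z_+\|_{L^2(Q_n)}\leq\frac2n\|z_y\|_{L^2(Q_n)}$. The right-hand side is therefore at most $6c\|z_y\|^2_{L^2(Q_n)}$, which tends to zero.
\end{proof}

When $u_1$ is a solution with $f=0$ and $u_2\geq0$ is an explicit supersolution, the proviso follows from $\partial_yu_2(1,t)\geq0$ for a.e. $t$.

\begin{corollary}\label{basic}
Let $k\in\D_\varepsilon$, and let $w$ solve \eqref{sys}.
\begin{enumerate}[(i)]
\item If $w_0\geq0$ and $f\geq0$, then $w\geq0$.
\item If $f=0$, then $e^{\lambda t}\|w[t]\|$ is nonincreasing, and $\|w[t]\|_\infty\leq Ce^{-\lambda t}\|w_0\|$ for $t\geq1$.
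\item If $w^0$ is the solution with the same initial datum and no disturbance, then $\|w[t]-w^0[t]\|\leq\lambda^{-1}\|f\|_{U_c}$.
\item If $f=0$ and $w_0=s\varphi_0$ with $s>0$, then $w[t]\geq se^{-\lambda t}\varphi_0-C_0(se^{-\lambda t})^r$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{comp} gives (i). For $f=0$, it also gives $|w[t]|\leq S(t-t')|w[t']|$ for $t\geq t'$, which implies (ii). By monotonicity, $z:=w-w^0$ satisfies $\frac12\frac{\mathrm d}{\mathrm dt}\|z\|^2\leq-\lambda\|z\|^2+\|f\|_{U_c}\|z\|$, which implies (iii).

In (iv) we have $0\leq w\leq\sqrt2se^{-\lambda t}$. Formula \eqref{fourier} with $F=kw^r$ then yields
\[
\|se^{-\lambda t}\varphi_0-w[t]\|_\infty\leq2\kappa\bigl(\sqrt2se^{-\lambda t}\bigr)^r\sum_{m\geq0}\frac1{\omega_m^2-r\lambda}.\qedhere
\]
\end{proof}

\section{A lower bound for the settling time}\label{sec3}

Our first main result holds for every admissible coefficient.

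\begin{theorem}\label{lower}
There is a constant $C=C(r,\kappa,N,v)$ with the following properties.
\begin{enumerate}[(i)]
\item For all $\varepsilon\in(0,1]$, $k\in\D_\varepsilon$, and $s>0$, we have
\[
T_k(s\varphi_0)\geq\Theta(s,\varepsilon)-C .
\]
\item For every $k\in\D_0$, the solution with $w_0=\varphi_0$ and $f=0$ satisfies
\[
\|w[t]\|\geq\exp\bigl(-Cr^{-vt}\bigr),\qquad t\geq0 .
\]
In particular, system~\eqref{sys} is not FTISS for any $k\in\D_0$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first bounds from below the heat that passes through a group of dampers. The second shows that, while a time $t$ elapses, the heat needs to pass through at most $vt+C$ dampers in order to avoid the cells that collapse.

Throughout this section, $k\in\D_\varepsilon$, and $w$ is a nonnegative solution with $f=0$. We say that a cell \emph{carries the level $L$ at time $t$} if $w[t]\geq e^{-L}$ a.e. on its middle half, that is, on the concentric interval of half its length.

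\subsection{Transmission through a group of dampers}

\begin{lemma}\label{transfer}
There is a positive number $\bar\eta\leq\min\{\frac1{N+1},r^N\}$, depending only on $r,\kappa,N,v$, with the following property. Let
\begin{equation}\label{hyp}
0<\eta\leq\bar\eta,\qquad \eta^{-16}\leq L\leq r^{-N}\eta^{-16},\qquad 0\leq\varepsilon\leq\exp\bigl(-4r^{-2N}\eta^{-16}\bigr).
\end{equation}
Assume that $\ell_i(t_0)\geq\eta$ and that cell $i$ carries the level $L$ at time $t_0$. Then every cell $j$ with $\ell_j(t_0+\eta^2)\geq\eta^2$ carries the level $r^{-|i-j|-\eta^3}L$ at time $t_0+\eta^2$.
\end{lemma}

\begin{proof}
We take $t_0=0$ and work on $0\leq t\leq\eta^2$. The number $\bar\eta$ will be decreased finitely many times. Let $c$ be the midpoint of cell $i$ at time $0$, and set
\[
n:=|i-j|,\quad \Lambda:=\eta^{-12},\quad b:=\frac{\Lambda}{1-r},\quad B:=L+b+2\Lambda,\quad \sigma:=\exp(-r^{-n}B).
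\]
Since $B\leq(1+C\eta^4)L$, for small $\bar\eta$ we have
\begin{equation}\label{small}
B\leq r^{-\eta^3}L\leq2L,\qquad \Lambda\geq\max\{2v,\ \kappa N,\ 16\eta^{-2}\},\qquad (N+1)e^{-\Lambda}\leq e^{-4\pi^2}.
\end{equation}
By \eqref{hyp} and \eqref{small}, $\varepsilon\leq\sqrt\varepsilon\leq\sigma$.

We shall prove that, if $j\geq i$, then
\begin{equation}\label{claim}
w(y,\eta^2)\geq\sigma\quad\text{for a.e. $y$ with }\ c\leq y\leq\xi_{j+1}(\eta^2)-\eta^2/4 .
\end{equation}
At the endpoint $y=1$ we use only $w\geq0$. For $j\leq i$, the same proof therefore gives $w(y,\eta^2)\geq\sigma$ for $\xi_j(\eta^2)+\eta^2/4\leq y\leq c$. Step~1 shows that $c$ stays in cell $i$, so these two statements cover the middle half of cell $j$. The lemma then follows from $B\leq r^{-\eta^3}L$.

\emph{Step 1: the source cell.} For small $\bar\eta$ we have $\varepsilon+v\eta^2<\eta/4$. Hence the interval $|y-c|\leq\eta/4$ stays in cell $i$, at distance more than $\varepsilon$ from each of $\xi_1,\dots,\xi_N$, and $k$ vanishes on it. Comparing $w$ there with $e^{-L-4\pi^2t/\eta^2}\cos(2\pi(y-c)/\eta)$, we get
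\begin{equation}\label{source}
w(c,t)\geq e^{-L-4\pi^2}\quad\text{for a.e. }t\in(0,\eta^2).
\end{equation}

\emph{Step 2: a profile with a corner at each damper.} For $0\leq l\leq n$, let $z_l:=\xi_{i+1+l}$ and
\[
a_l(t):=\exp\Bigl(b-r^{-l}B\bigl(1+r^{-n}(1-t/\eta^2)\bigr)\Bigr).
\]
The amplitudes $a_l$ decrease with $l$ and satisfy
\begin{equation}\label{amp}
a_{l+1}^r=e^{-\Lambda}a_l,\qquad a_l\leq e^{-L-2\Lambda},\qquad a_l(0)\leq e^{-L-2\Lambda}\sigma,\qquad a_n(\eta^2)\geq\sigma .
\end{equation}
Moreover, for small $\bar\eta$,
\[
\dot a_l/a_l\leq r^{-2N}B\eta^{-2}\leq2r^{-3N}\eta^{-18}\leq\Lambda^2/2 .
\]
The function $E(z):=e^{\Lambda z_+}-1$ satisfies $E''=\Lambda E'+\Lambda\delta_0$ and $E'\geq\Lambda E\geq0$. For $z\leq1$, it also satisfies $\Lambda z_+\leq E(z)\leq e^\Lambda z_+$. Define
\[
u(y,t):=\sum_{l=0}^na_l(t)E(z_l(t)-y).
\]
Since $|\dot z_l|\leq v$ and $\frac12\Lambda^2E+vE'-\Lambda E'\leq0$, we have
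\begin{equation}\label{uineq}
u_t-u_{yy}\leq-\Lambda\sum_{l<n}a_l\delta_{z_l}.
\end{equation}
By \eqref{small} and \eqref{amp},
\begin{equation}\label{ubound}
u\leq e^{-L-4\pi^2},\qquad u[0]\leq\sigma .
\end{equation}
If $y\geq z_l-\varepsilon$, the terms of $u$ with index at most $l$ add up to at most $(N+1)e^{-\Lambda}\varepsilon\leq\sigma$. Consequently,
\begin{equation}\label{ondamper}
u\leq\sigma+Ne^\Lambda a_{l+1}\ \text{ if }y\geq z_l-\varepsilon\text{ and }l<n,\qquad
u\leq\sigma\ \text{ if }y\geq z_n-\varepsilon .
\end{equation}
No separation between the dampers is needed here.

\emph{Step 3: correction for the shape of the dampers.} For $l<n$, let $J_l(t):=\{y\in[0,1]\mid|y-z_l(t)|\leq\varepsilon\}$ and
\[
\nu_l[t]:=\kappa^{-1}k[t]\big|_{J_l(t)}+\bigl(1-\kappa^{-1}k[t](J_l(t))\bigr)\delta_{z_l(t)} .
\]
This is a probability measure on $J_l$, and $k|_{J_l}\leq\kappa\nu_l$. Let $\zeta$ be given by \eqref{fourier} with
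\[
F:=\Lambda\sum_{l<n}a_l(\delta_{z_l}-\nu_l).
\]
Since $|\varphi_m(y)-\varphi_m(y')|\leq2(\omega_m|y-y'|)^{1/2}$, we have $|\langle F,\varphi_m\rangle|\leq2N\Lambda e^{-2\Lambda}(\omega_m\varepsilon)^{1/2}$. Thus, for small $\bar\eta$,
\[
|\zeta|\leq2\sqrt2\,N\Lambda e^{-2\Lambda}\sqrt\varepsilon\sum_{m\geq0}\omega_m^{-3/2}\leq\sigma .
\]

\emph{Step 4: comparison.} Let $\underline w:=u+\zeta-2\sigma$, so that $u-3\sigma\leq\underline w\leq u-\sigma$. In $(c,1)$, the measure $k$ is supported in the union of $J_0,\dots,J_{n-1}$ and $[z_n-\varepsilon,1]$. By \eqref{ondamper}, $\underline w\leq0$ on the last set. On $J_l$, \eqref{ondamper} and \eqref{amp} give
\[
g(\underline w)\leq(Ne^\Lambda a_{l+1})^r\leq Na_l .
\]
Together with \eqref{uineq}, this yields
\[
\Lop\underline w\leq(\kappa N-\Lambda)\sum_{l<n}a_l\nu_l\leq0\quad\text{in }(c,1)\times(0,\eta^2).
\]
We have $\underline w\leq0\leq w$ at $t=0$ and at $y=1$. At $y=c$, we have $\underline w\leq w$ by \eqref{source} and \eqref{ubound}. Lemma~\ref{comp} gives $w\geq\underline w$. For $y$ as in \eqref{claim}, it follows that
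\[
w(y,\eta^2)\geq a_n(\eta^2)\Lambda\eta^2/4-3\sigma\geq\sigma .\qedhere
\]
\end{proof}

\subsection{Counting the crossings}

The following recursion records the effect of applying Lemma~\ref{transfer} repeatedly. Given $t_0\geq0$ and $\eta_0\in(0,\bar\eta]$, define $h_0>0$ by $r^{-h_0}=\eta_0^{-16}$, and put $h_{0,j}:=h_0$ for $0\leq j\leq N$. For $n\geq0$, set
\begin{gather}
h_n:=\min_jh_{n,j},\qquad \eta_n:=r^{h_n/16},\qquad t_{n+1}:=t_n+\eta_n^2,\qquad O_n:=\{j\mid\ell_j(t_n)\geq\eta_n\},\notag\\
h_{n+1,j}:=\min_{i\in O_n}\bigl(h_{n,i}+|i-j|\bigr)+\eta_n^3 .\label{rec}
\end{gather}
The numbers $h_n$ increase, so $\eta_n\leq\frac1{N+1}$ and $O_n$ is never empty. By construction, $|h_{n,i}-h_{n,j}|\leq|i-j|$. Hence
\begin{equation}\label{incr}
h_{n,j}+\eta_n^3\leq h_{n+1,j}\leq h_n+2N+1,
\end{equation}
with equality on the left if $j\in O_n$. As $\eta_n\leq r^N$, it follows that $\eta_{n+1}\geq\eta_n^2$. Finally, $h_n\to+\infty$, because $h_{n+1}\geq h_n+r^{3h_n/16}$.

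Banach's indicatrix formula says that paths of total length $vt$ cross a point of $(0,1)$ on average $vt$ times. The next lemma is a version of this averaging argument in which short cells must be avoided.

\begin{lemma}\label{count}
For all $n\geq0$, we have $h_n\leq h_0+v(t_n-t_0)+C$.
\end{lemma}

\begin{proof}
Let $\Phi_n:=\sum_jh_{n,j}\ell_j(t_n)$, so that $h_n\leq\Phi_n\leq h_n+N$. Summation by parts gives
\[
\Phi_{n+1}-\Phi_n=\sum_{i=1}^N(h_{n+1,i-1}-h_{n+1,i})\bigl(\xi_i(t_{n+1})-\xi_i(t_n)\bigr)+\sum_{j=0}^N(h_{n+1,j}-h_{n,j})\ell_j(t_n).
\]
The first sum is at most $v(t_{n+1}-t_n)$. In the second sum, the increment equals $\eta_n^3$ if $j\in O_n$, and $\ell_j(t_n)<\eta_n$ otherwise. Therefore
\begin{equation}\label{Phi}
\Phi_{n+1}-\Phi_n\leq v(t_{n+1}-t_n)+\eta_n^3+\sum_{j=0}^N\eta_n(h_{n+1,j}-h_{n,j}).
\end{equation}
By \eqref{incr}, $\eta_n\leq r^{(x-2N-1)/16}$ for $x\in[h_{n,j},h_{n+1,j}]$. Thus, for each $j$,
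\begin{equation}\label{sum1}
\sum_{n\geq0}\eta_n(h_{n+1,j}-h_{n,j})\leq\int_0^\infty r^{(x-2N-1)/16}\dd x\leq C .
\end{equation}

Now fix $n$, and let $p$ be the largest index in $\{0,\dots,n\}$ with $h_p\leq h_0+v(t_p-t_0)$. For $p<q<n$ and $t\in[t_q,t_{q+1}]$, we have $\eta_q\leq r^{v(t_q-t_0)/16}\leq r^{v(t-t_0-1)/16}$. Since $\eta_q^3=\eta_q(t_{q+1}-t_q)$, this gives
\begin{equation}\label{sum2}
\sum_{q=p}^{n-1}\eta_q^3\leq1+\int_0^\infty r^{v(x-1)/16}\dd x\leq C .
\end{equation}
Summing \eqref{Phi} from $p$ to $n-1$ and using \eqref{sum1} and \eqref{sum2}, we obtain
\[
h_n\leq\Phi_n\leq h_p+N+v(t_n-t_p)+C\leq h_0+v(t_n-t_0)+N+C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $w_0=s\varphi_0$. Choose $s_*\geq1$ with $s_*\bar\eta/4-C_0s_*^r\geq1$, and start the recursion with
\[
t_0:=\lambda^{-1}\ln^+(s/s_*),\qquad \eta_0:=\bar\eta\,\bigl(1+\ln^+(1/s)\bigr)^{-1/16}.
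\]
Consider the assertion
\begin{equation}\tag{$\mathrm A_n$}
\text{every cell $j\in O_n$ carries the level $r^{-h_{n,j}}$ at time $t_n$.}
\end{equation}

We first check $(\mathrm A_0)$. The middle halves of the cells in $O_0$ lie in $\{y\geq\eta_0/4\}$. If $s>s_*$, then $\eta_0=\bar\eta$, and Corollary~\ref{basic}(iv) gives $w[t_0]\geq1$ on this set. If $s\leq s_*$, then $t_0=0$ and $w_0\geq s\eta_0/4$ on this set. Since $\bar\eta\leq\frac12$, each of $s$ and $\eta_0/4$ is at least $\exp(-\eta_0^{-16}/2)$. So $(\mathrm A_0)$ holds in both cases.

Next, assume $(\mathrm A_n)$ and
\begin{equation}\label{thin}
\varepsilon\leq\exp\bigl(-4r^{-2N-h_n}\bigr).
\end{equation}
Let $j\in O_{n+1}$, and let $i\in O_n$ be a minimizer in \eqref{rec}. Then $\ell_j(t_{n+1})\geq\eta_{n+1}\geq\eta_n^2$, and \eqref{hyp} holds with $\eta=\eta_n$ and $L=r^{-h_{n,i}}$. Lemma~\ref{transfer} gives $(\mathrm A_{n+1})$.

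(i) Let $\varepsilon>0$. Since $h_n\to+\infty$, there is a first $n$ for which \eqref{thin} fails. Then $(\mathrm A_n)$ holds, so $w[t_n]\neq0$, and $T_k(w_0)\geq t_n$ by Corollary~\ref{basic}(ii). The failure of \eqref{thin} and Lemma~\ref{count} imply
\[
\ln(e/\varepsilon)\leq5r^{-2N-h_n}\leq C\bigl(1+\ln^+(1/s)\bigr)r^{-v(t_n-t_0)} .
\]
Since also $t_n\geq t_0\geq\lambda^{-1}\ln^+s-C$, we conclude that $t_n\geq\Theta(s,\varepsilon)-C$.

(ii) Let $\varepsilon=0$ and $s=1$, so that $t_0=0$ and $\eta_0=\bar\eta$. Then $(\mathrm A_n)$ holds for all $n$, and $t_n\to+\infty$ by Lemma~\ref{count}. Given $t\geq0$, choose $n$ with $t\leq t_n\leq t+1$. Then
\[
\|w[t]\|\geq\|w[t_n]\|\geq(\eta_n/2)^{1/2}\exp\bigl(-r^{-h_n-N}\bigr)\geq\exp\bigl(-Cr^{-h_n}\bigr),
\]
and $r^{-h_n}\leq Cr^{-vt}$ by Lemma~\ref{count}.
\end{proof}

\begin{remark}
The initial datum in Theorem~\ref{lower} does not depend on $k$. The bound therefore persists if the positions and profiles of the dampers are chosen by a state feedback, as long as the resulting coefficient belongs to $\D_\varepsilon$. It does not apply to controls that can change the sign of the state, such as those in \cite{CN,Xiang}.
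\end{remark}

\section{FTISS under a periodic motion of the dampers}\label{sec4}

We now show that Theorem~\ref{lower} is sharp, even if each damper has its own speed limit. Let $v_1,\dots,v_N>0$ have sum $v$, and put $\tau:=1/v$ and $x_j:=(v_1+\dots+v_j)/v$, with $x_0:=0$. Damper $i$ travels back and forth in $[x_{i-1},x_i]$ at speed $v_i$, with
\[
\xi_i(n\tau):=\begin{cases}x_i,& i+n\text{ even},\\ x_{i-1},& i+n\text{ odd}.\end{cases}
\]
This is the partition strategy for patrolling a fence \cite{CGKK}, with the phases chosen so that neighbors meet. It has the following property:
\begin{enumerate}
\item[\textbf{(P)}] If $j+n$ is even, cell $j$ is empty at time $n\tau$ and lies in $\{|y-x_j|\leq vt\}$ at time $n\tau+t$, $0\leq t\leq\tau$. At time $(n+1)\tau$, these cells cover $[0,1]$ up to finitely many points.
\end{enumerate}
Let $\rho_\varepsilon:=\frac1{2\varepsilon}\mathbf 1_{[-\varepsilon,\varepsilon]}$ for $\varepsilon>0$, and $\rho_0:=\delta_0$. We use the coefficient
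\begin{equation}\label{patrol}
k(y,t):=\frac\kappa N\sum_{i=1}^N\rho_\varepsilon(y-\xi_i(t)),\qquad y\in[0,1],
\end{equation}
which belongs to $\D_\varepsilon$ and is $2\tau$-periodic.

\subsection{FTISS assessment}

Our second main result is the following.

\begin{theorem}\label{upper}
Let $k$ be given by \eqref{patrol}. There is a constant $C=C(r,\kappa,N,v)$ with the following properties.
\begin{enumerate}[(i)]
\item If $\varepsilon\in(0,1]$, $s>0$, and $\|w_0\|\leq s$, then
\[
T_k(w_0)\leq\Theta(s,\varepsilon)+C .
\]
Moreover, system~\eqref{sys} is FTISS with the gain $\gamma(s)=4s/\pi^2$.
\item If $\varepsilon=0$, $f=0$, and $\|w_0\|\leq1$, then
\[
\|w[t]\|\leq C\exp\bigl(-r^{-vt}/C\bigr),\qquad t\geq0 .
\]
\end{enumerate}
\end{theorem}

In the next two lemmas, $k$ is given by \eqref{patrol}, $f=0$, and $n\geq0$ is an integer. The first lemma describes one sweep, uniformly in the width.

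\begin{lemma}\label{sweep}
Let $\varepsilon\in[0,1]$ and $L\geq\max\{1,1/v\}$. If $\|w[n\tau]\|_\infty\leq e^{-L}$, then
\[
\|w[(n+1)\tau]\|_\infty\leq\bigl(C_1Le^{-L}\bigr)^{1/r}.
\]
\end{lemma}

\begin{proof}
We measure time from $n\tau$. Since $-w$ is also a solution, it suffices to bound $w$ from above. Set
\[
M:=e^{-L},\qquad \theta:=\frac r{v^2L}<\tau,\qquad \mu:=\Bigl(\frac{4Ne^{v+1}M}{\kappa\theta}\Bigr)^{1/r}.
\]

We first estimate $w$ at the centers of the dampers. Let
\[
P(z):=\int_0^{|z|}e^{(v+1)(1-x)}\min\{x/\varepsilon,1\}\dd x,
\]
where the minimum is read as $1$ if $\varepsilon=0$. On $(-1,1)$, we have
\begin{equation}\label{P}
P''+v|P'|+1\leq4e^{v+1}\rho_\varepsilon .
\end{equation}
Indeed, the left-hand side equals $1-|P'|\leq0$ for $|z|>\varepsilon$ and is at most $e^{v+1}/\varepsilon+1$ for $|z|<\varepsilon$. It has an atom only if $\varepsilon=0$, and that atom is $2e^{v+1}\delta_0$.

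For $1\leq i\leq N$, define
\[
\overline w(y,t):=\mu+M(1-t/\theta)_++\frac M\theta P(y-\xi_i(t)).
\]
By \eqref{P} and the choice of $\mu$,
\[
\overline w_t-\overline w_{yy}\geq-\frac\kappa N\mu^r\rho_\varepsilon(y-\xi_i(t))\geq-k\,g(\overline w).
\]
Also, $\overline w\geq0$, $\overline w[0]\geq M$, and $\overline w_y(1,t)\geq0$ for a.e. $t$. Lemma~\ref{comp} gives $w\leq\overline w$, and hence
\begin{equation}\label{centers}
w(\xi_i(t),t)\leq\mu\quad\text{for a.e. }t\geq\theta .
\end{equation}

Now let $j+n$ be even. In cell $j$, for $\theta\leq t\leq\tau$, consider
\[
\widehat w:=\mu+A(t)(2-Y^2),\qquad Y:=\frac{y-x_j}{vt},\qquad A(t):=M\exp\Bigl(\frac1{v^2t}-\frac1{v^2\theta}\Bigr).
\]
By (P), $|Y|\leq1$ in the cell. So $\widehat w\geq\mu$ there, and $\widehat w\geq\mu+M\geq w$ at $t=\theta$, because the constant $M$ is a supersolution. Furthermore,
\[
\widehat w_t-\widehat w_{yy}=AY^2\Bigl(\frac1{v^2t^2}+\frac2t\Bigr)\geq0,
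\]
and $\widehat w_y(1,t)=0$ if $j=N$. Lemma~\ref{comp} and \eqref{centers} give $w\leq\widehat w$ in the cell. By (P) again,
\[
w[\tau]\leq\mu+2A(\tau)\leq\mu+2e^{1/v}M^{1/r}\leq(C_1LM)^{1/r}\quad\text{a.e. on }(0,1).\qedhere
\]
\end{proof}

The second lemma shows that a damper of positive width blocks a sufficiently small state completely. It uses the classical dead-core barrier, a function of time plus a function of space \cite{EK}, in the frame of the damper.

\begin{lemma}\label{dead}
Let $\varepsilon\in(0,1]$ and $\alpha:=2/(1-r)$. If
\[
\|w[n\tau]\|_\infty\leq M:=\Bigl(\frac{\kappa\varepsilon}{2N\alpha(\alpha+2v)}\Bigr)^{1/(1-r)},
\]
then $w[(n+2)\tau]=0$.
\end{lemma}

\begin{proof}
We again measure time from $n\tau$. For $1\leq i\leq N$, let
\[
q(y,t):=(1-vt)_+^{\alpha/2}+\Bigl|\frac{y-\xi_i(t)}\varepsilon\Bigr|^\alpha,\qquad \overline w:=M\min\{1,q\}.
\]
Where $q<1$, we have $|y-\xi_i|<\varepsilon$, and so $k\geq\kappa/(2N\varepsilon)$. Since $\alpha-2=r\alpha$, we obtain there
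\[
M(q_{yy}-q_t)\leq M\Bigl(\frac{\alpha^2}{\varepsilon^2}+\frac{\alpha v}\varepsilon+\frac{\alpha v}2\Bigr)q^r\leq\frac\kappa{2N\varepsilon}(Mq)^r .
\]
Elsewhere $\overline w$ is constant, and its corners in $y$ are concave. Hence $\Lop\overline w\geq0$. As $\overline w\geq0$, $\overline w[0]=M$, and $\overline w_y(1,t)\geq0$, Lemma~\ref{comp} gives $|w|\leq\overline w$. Thus $w(\xi_i(t),t)=0$ for a.e. $t\geq\tau$.

Now compare $\pm w$ with $0$, for $\tau\leq t\leq2\tau$, in the cells that are empty at time $\tau$. It follows that $w$ vanishes in these cells. By (P), they fill the interval at time $2\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $f=0$ and $\|w_0\|\leq s$. Fix $L_*\geq\max\{1,1/v\}$ such that $\ln(C_1L)\leq\sqrt L$ for all $L\geq L_*$, and $L_*^{-1/2}\leq(1-r^{1/4})/2$. Define
\[
L_0:=L_*+\ln^+(1/s),\qquad L_{n+1}:=\bigl(L_n-\sqrt{L_n}\bigr)/r .
\]
Since $1-L_*^{-1/2}\geq\sqrt r$, induction gives $L_n\geq r^{-n/2}L_0$. Therefore
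\begin{equation}\label{Ln}
L_n=r^{-n}L_0\prod_{m<n}\bigl(1-L_m^{-1/2}\bigr)\geq r^{-n}L_0\Bigl(1-\frac{L_*^{-1/2}}{1-r^{1/4}}\Bigr)\geq\frac12r^{-n}\bigl(1+\ln^+(1/s)\bigr).
\end{equation}
By Corollary~\ref{basic}(ii), there is an integer $n_0$ with $n_0\tau\leq\lambda^{-1}\ln^+s+C$ and $\|w[n_0\tau]\|_\infty\leq e^{-L_0}$. Lemma~\ref{sweep} then gives
\begin{equation}\label{iter}
\|w[(n_0+n)\tau]\|_\infty\leq e^{-L_n},\qquad n\geq0 .
\end{equation}
Since $\|w[t]\|$ is nonincreasing, \eqref{Ln} and \eqref{iter} with $s=1$ prove (ii).

Let $\varepsilon>0$. Lemma~\ref{dead} applies at time $(n_0+n)\tau$ once $L_n\geq C\ln(e/\varepsilon)$. By \eqref{Ln}, this happens for some
\[
n\leq\frac1{\ln(1/r)}\ln^+\frac{\ln(e/\varepsilon)}{1+\ln^+(1/s)}+C .
\]
Hence $T_k(w_0)\leq(n_0+n+2)\tau\leq\Theta(s,\varepsilon)+C$.

Finally, $\Theta(s,\varepsilon)$ vanishes for $s\leq\varepsilon$, so it extends continuously to $s=0$. With the constant $C$ just obtained, the function
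\[
\beta(s,t):=se^{-\lambda t}\min\bigl\{1,(\Theta(s,\varepsilon)+C+1-t)_+\bigr\}
\]
belongs to $\mathcal{GKL}$. For any $f\in U_c$, Corollary~\ref{basic}(ii) and (iii) now give
\[
\|w[t]\|\leq\beta(\|w_0\|,t)+\frac4{\pi^2}\|f\|_{U_c}.\qedhere
\]
\end{proof}

Theorems~\ref{lower} and~\ref{upper} together determine the optimal settling time up to a bounded error.

\begin{corollary}
For all $s>0$ and $\varepsilon\in(0,1]$,
\[
\Bigl|\inf_{k\in\D_\varepsilon}\ \sup_{\|w_0\|\leq s}T_k(w_0)-\Theta(s,\varepsilon)\Bigr|\leq C(r,\kappa,N,v).
\]
\end{corollary}

\begin{remark}
For $\varepsilon=1$, the coefficient \eqref{patrol} is the constant $\kappa/2$, and we recover the system of \cite{SZZ}. Its worst-case settling time is thus $\frac4{\pi^2}\ln^+s+O(1)$, whereas the estimate in \cite[Remark~3]{SZZ} grows like $s^{(1-r)/2}$. This special case is elementary. It shows that the second term in \eqref{Theta} is the cost of concentrating the damping.
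\end{remark}

\subsection{Non-existence of FTISS-LFs}

An FTISS-LF is a continuous map $V:X\to\R_{\geq0}$ with $\alpha_1(\|x\|)\leq V(x)\leq\alpha_2(\|x\|)$ whose upper right Dini derivative along solutions satisfies
\[
\|w[t]\|\geq\chi(\|f\|_{U_c})\ \Longrightarrow\ D^+V(w[t])\leq-MV^{\sigma_0}(w[t]),\qquad t\geq0 .
\]
Here $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\chi\in\mathcal K$, $M>0$, and $\sigma_0\in(0,1)$; cf.\ \cite[Definition~5]{SZZ}.

\begin{proposition}\label{noLF}
Let $2N\varepsilon<1$ and $k\in\D_\varepsilon$. Then
\begin{equation}\label{floor}
\sup_{\|w_0\|\leq s}T_k(w_0)\geq\frac{1-2N\varepsilon}{2v}\quad\text{for every }s>0,
\end{equation}
and system~\eqref{sys} has no FTISS-LF. Moreover, every gain $\gamma$ as in Definition~\ref{FTISS} satisfies $\gamma(s)\geq cs$ for all $s\geq0$, with some $c=c(N,\varepsilon,v)>0$.
\end{proposition}

\begin{proof}
Let $d:=(1-2N\varepsilon)/2$. During $[0,d/v]$, the dampers sweep $N$ intervals of total length at most $2N\varepsilon+d=1-d$. So $k$ vanishes throughout this time on some interval $J=(y_0,y_0+\pi/\omega)\subset(0,1)$, where $\pi/\omega:=d/(N+1)$.

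For $w_0\equiv s$ and $f=0$, Lemma~\ref{comp} gives $w\geq se^{-\omega^2t}\sin(\omega(y-y_0))$ on $J\times[0,d/v]$. This proves \eqref{floor}. On the other hand, an FTISS-LF would give
\[
T_k(w_0)\leq\frac{\alpha_2(\|w_0\|)^{1-\sigma_0}}{M(1-\sigma_0)},
\]
which contradicts \eqref{floor} as $s\to0$.

For $w_0=0$ and $f\equiv s$, Lemma~\ref{comp} gives $w\geq s\omega^{-2}(1-e^{-\omega^2t})\sin(\omega(y-y_0))$ on the same rectangle. Hence $\gamma(s)\geq\|w[d/v]\|\geq cs$.
\end{proof}

\begin{remark}
Let $0<2N\varepsilon<1$, and let $k$ be given by \eqref{patrol}. Then $t\mapsto k[t]$ is continuous in $L^{2/(1-r)}(0,1)$, so the map $(t,w,f)\mapsto-k[t]g(w)+f$ is continuous from $\R_{\geq0}\times X\times X$ to $X$. The semigroup $S(t)$ is compact. The system therefore satisfies the standing hypotheses (H4) and (H5) of \cite[Section~2.3]{SZZ}. It is FTISS, but this cannot be shown by an FTISS-LF.
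\end{remark}

\section{Conclusion}\label{sec5}

We determined, up to an additive constant, the least settling time of the one-dimensional heat equation under a sublinear damping of bounded mass that is carried by finitely many thin dampers of bounded total speed. For data in the unit ball, concentrating the damping at scale $\varepsilon$ costs the time $\ln\ln(e/\varepsilon)/(v\ln(1/r))$. No motion or profile avoids this cost, and a periodic motion attains it. At zero width, FTISS is lost and the optimal decay is doubly exponential. The proofs use the ordering of the dampers along an interval. The corresponding sharp bounds on networks and in higher dimensions are not addressed here.

\end{document}
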